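# How many moments identify a determinantal point process?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A determinantal point process (DPP) on $d$ items has $d(d+1)/2$ parameters, whereas the closed form estimator of Gouriéroux and Lu (2025) uses $d^2-d+1$ moments. This paper asks whether this factor of two can be avoided. We prove that any continuous function of the distribution that identifies the DPP model has at least $d^2-2d+3$ components, even if only local identification at irreducible kernels is required. Conversely, $d^2-d+1$ continuous functions are enough, and so are $d^2+d+1$ moments. We also determine exactly which inclusion probabilities are needed.

## 1 Introduction

The DPP is a model for $d$ binary variables whose inclusion probabilities are the principal minors of a symmetric kernel $K$. The order condition says that at least $d(d+1)/2$ moments are needed to identify it, but the known methods use more:

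*i)* Gouriéroux and Lu (2025), building on Stouffer (1924), use a fixed list of $d^2-d+1$ principal minors, and assume that the first row of $K$ has no zero.

*ii)* Rising et al. (2015) and Urschel et al. (2017) allow any pattern of zeros. They also use up to about $d^2$ minors, but select them after learning that pattern.

In both cases, one moment is spent on the magnitude of a typical entry and a second on its sign. This looks wasteful, since a sign is only one bit. One would expect a few well chosen moments to carry all the signs, or some other transformation of the distribution to avoid separating signs from magnitudes.

Our paper shows that neither is possible for the DPP model as a whole. The table gives the smallest number of functions, chosen in advance, that identify a class of kernels.

| Functions | Kernels | Smallest number |
|---|---|---|
| Inclusion probabilities | first row without zero | exactly $d^2-d+1$ |
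| Inclusion probabilities | all | exactly $2^d-1$ |
| Continuous functions, including the means and covariances | first row without zero, or all | exactly $d^2-d+1$ |
| Continuous functions | all | between $d^2-2d+3$ and $d^2-d+1$ |
| Moments | all | between $d^2-2d+3$ and $d^2+d+1$ |
| Moments with a Lipschitz inverse | no zero entry, or all | between $d^2-d+1$ and $d^2+d+1$ |

The main result is the lower bound $d^2-2d+3$. It shows that Stouffer's count is within $d-2$ of the smallest dimension of a Euclidean space into which the DPP family can be mapped continuously and injectively.

Section 2 sets up the model. Section 3 treats inclusion probabilities, and Section 4 arbitrary continuous functions. Section 5 turns to moment estimators. Section 6 relates the results to earlier work, and Section 7 concludes. The main lower bound is proved in the Appendix.

## 2 The DPP model

Throughout, $d\ge3$, and we write
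$$n=\frac{d(d+1)}2,\qquad g=\frac{(d-1)(d-2)}2,\qquad\text{so that } n+g=d^2-d+1.$$
Let $\mathcal K$ be the set of kernels, that is, of real symmetric $d\times d$ matrices with eigenvalues in $(0,1)$. For $K\in\mathcal K$, the distribution $P_K$ of the random set $S\subseteq\{1,\dots,d\}$ is defined by
$$P_K[s\subseteq S]=\det K_s,\qquad s\subseteq\{1,\dots,d\}.$$
The indicators $X_i=\mathbf 1\{i\in S\}$ have means $K_{ii}$ and covariances $-K_{ij}^2$.

**Proposition 1** (Kulesza, 2012; Rising et al., 2015)**:** *We have $P_K=P_{\tilde K}$ if and only if the kernels are D-similar, that is, $\tilde K=DKD$ for a diagonal matrix $D$ with diagonal entries $\pm1$.*

The graph of $K$ joins $i\ne j$ when $K_{ij}\neq0$. The kernel is *irreducible* if this graph is connected. Gouriéroux and Lu (2025) work under one of two stronger conditions, which are their Assumptions 1 and 3.

**Assumption 1:** *The kernel has no zero entry.*

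**Assumption 2:** *The first row of the kernel has no zero entry.*

A *summary* of dimension $m$ is a continuous map $\beta:\mathcal K\to\mathbb R^m$ that is invariant by D-similarity. It *identifies* a class of kernels if $\beta(K)=\beta(\tilde K)$ implies $P_K=P_{\tilde K}$ within that class.

A system of $m$ *moments* is a summary of the form $\beta(K)=\mathbb E_K[f(S)]$, for an arbitrary function $f$ with values in $\mathbb R^m$. Other summaries include cumulants, odds ratios, and the continuous binding functions of indirect inference (Gouriéroux et al., 1993).

## 3 Identification by inclusion probabilities

Let $\mathcal F$ be Stouffer's family. It consists of the singletons, the pairs and the triples containing 1, and has $d^2-d+1$ members.

The corresponding minors identify the kernels that satisfy Assumption 2. Indeed, the singletons and pairs give all $K_{ii}$ and $K_{ij}^2$. After the normalization $K_{1i}>0$, the other entries follow from
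$$2K_{1i}K_{1j}K_{ij}=\det K_{\{1,i,j\}}-K_{11}K_{ii}K_{jj}+K_{11}K_{ij}^2+K_{ii}K_{1j}^2+K_{jj}K_{1i}^2 .$$

The $2^d-1$ principal minors depend on only $n$ parameters, so one might expect any one of them to be replaceable by the others. In fact, none is.

**Proposition 2:** *For every nonempty $s\subseteq\{1,\dots,d\}$, there are irreducible kernels $K^+,K^-$ such that*
$$\det K^+_s\neq\det K^-_s,\qquad \det K_r^+=\det K_r^-\quad\text{for all } r\neq s.$$
*They can be chosen to satisfy Assumption 1 if $|s|\le2$, and Assumption 2 if $s\in\mathcal F$.*

*Proof.* It is enough to construct positive definite matrices, since multiplying both by a small constant gives kernels.

Given an ordered set of indices with first element $a$ and last element $b\ne a$, let $R$ be the correlation matrix of a first-order autoregression along this order. Its entry for the $i$-th and $j$-th indices is $2^{-|i-j|}$. For every nonempty subset $r$ of these indices,
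$$R_{a,r}R_r^{-1}R_{r,b}=R_{ab}.\tag{1}$$
To see this, let $c$ be the first element of $r$. Then $R_{a,r}=R_{ac}R_{c,r}$, so the left side is $R_{ac}R_{cb}=R_{ab}$. Below, $\epsilon>0$ is small and all matrices are symmetric.

*i) The case $s=\{k\}$.* Put $R$ on the other $d-1$ indices, and set
$$K^\pm_{kl}=\epsilon R_{al}\pm\epsilon^2R_{bl}\quad(l\ne k),\qquad K^\pm_{kk}=1\pm2\epsilon^3R_{ab}.$$
No entry is zero, $K^+_{kk}\ne K^-_{kk}$, and the minors that avoid $k$ agree. For nonempty $r\not\ni k$, the Schur complement formula and (1) give
$$\det K^\pm_{r\cup\{k\}}=\det R_r\,\big(1-\epsilon^2R_{a,r}R_r^{-1}R_{r,a}-\epsilon^4R_{b,r}R_r^{-1}R_{r,b}\big),$$
which does not depend on the sign.

*ii) The case $s=\{a,b\}$.* Put $R$ on all indices, with ends $a$ and $b$, and replace its $(a,b)$ entry by $R_{ab}\pm\epsilon$. No entry is zero, the minors at $s$ differ, and the minors that do not contain $s$ agree. If $r$ is nonempty and disjoint from $s$, then by (1) the Schur complement of $R_r$ in $K^\pm_{s\cup r}$ has off-diagonal entry $\pm\epsilon$. Its diagonal, and hence its determinant, does not depend on the sign.

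*iii) The case $s=\{a,b,c_1,\dots,c_\ell\}$, $\ell\ge1$.* Put $R$ on all indices other than $c_1,\dots,c_\ell$, with ends $a$ and $b$, and complete the diagonal with ones. Put $\epsilon$ on the edges of the path $b,c_1,\dots,c_\ell$, put $\pm\epsilon$ on the edge $c_\ell a$, and put zeros elsewhere. Both graphs are connected.

The determinant of a symmetric matrix does not depend on the sign of an edge that lies on no cycle. Every cycle through the edge $c_\ell a$ visits all of $s$, so the minors that do not contain $s$ agree.

If $r$ is nonempty and disjoint from $s$, taking the Schur complement of $R_r$ in $K^\pm_{s\cup r}$ changes only the $\{a,b\}$ block, and by (1) it removes the edge $ab$. The remaining graph is a path, so these minors also agree.

Finally, the graph of $K^\pm_s$ is a single cycle, and the two determinants differ by $4\epsilon^{\ell+1}R_{ab}$ in absolute value. When $\ell=1$ and $a=1$, the first row has no zero. ∎

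**Corollary 1:** *A list of inclusion probabilities identifies the kernels satisfying Assumption 2 if and only if it contains $\mathcal F$. It identifies the irreducible kernels if and only if it contains all $2^d-1$ nonempty sets.*

Thus the list used by the closed form estimator is the unique minimal one under Assumption 2.

## 4 Identification by arbitrary summaries

### 4.1 Summaries that contain the means and covariances

Let us keep the $n$ means and covariances, and allow complete freedom in the other components. The minimal dimension is again Stouffer's number, and it can now be reached without any assumption on the kernel.

**Proposition 3:** *Consider summaries $\beta(K)=\big((K_{ii})_i,(K_{ij}^2)_{i<j},\gamma(K)\big)$.*

*i) If $\beta$ identifies the kernels satisfying Assumption 2, its dimension is at least $d^2-d+1$.*

*ii) There is such a summary of dimension $d^2-d+1$ that identifies $\mathcal K$.*

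*Proof.* *i)* For a unit vector $v=(v_{ij})_{1<i<j}\in\mathbb R^g$, define the kernel $K(v)$ by $K_{ii}=1/2$, $K_{1j}=1/(4d)$ for $j>1$, and $K_{ij}=v_{ij}/(4d)$.

If $\gamma$ has at most $g-1$ components, the Borsuk–Ulam theorem gives a $v$ with $\gamma(K(v))=\gamma(K(-v))$. These two kernels have the same $\beta$. They are not D-similar, since their common first row would force $D=\pm I_d$.

*ii)* For $\tau\geq0$, let $Z_\tau$ be the cycle space of the graph with edges $\{ij:|K_{ij}|>\tau\}$. This is the vector space, over the field $\mathbb F_2$ with two elements, of edge sets in which every vertex has even degree. Its dimension is at most $g$. Let $\chi_\tau:Z_\tau\to\{\pm1\}$ send an edge set to the product of the signs of its entries $K_{ij}$.

The pair $(Z_\tau,\chi_\tau)$ is invariant by D-similarity and takes finitely many values. Number these values by distinct integers $c(Z,\chi)$, and define
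$$\gamma_k(K)=\int_0^1\mathbf 1\{\dim Z_\tau=k\}\,c(Z_\tau,\chi_\tau)\,d\tau,\qquad k=1,\dots,g.$$
If $\tau>0$ differs from all the $|K_{ij}|$, the integrand is constant near $K$. Hence $\gamma_k$ is continuous, by dominated convergence.

Suppose that $\beta(K)=\beta(\tilde K)$. The two kernels have the same magnitudes, and so the same spaces $Z_\tau\subseteq Z_0$. If $k=\dim Z_0\ge1$, then $\gamma_k$ equals $c(Z_0,\chi_0)$ times the length of $\{\tau:Z_\tau=Z_0\}$, and this length is positive. The kernels therefore have the same $\chi_0$. This is also true, trivially, when $k=0$.

Choose a root in each component of their common graph. Let $D_{ii}$ be the product of the signs of $K_{jl}\tilde K_{jl}$ along a path from the root to $i$. Since the two functions $\chi_0$ agree, this product does not depend on the path, and $\tilde K=DKD$. ∎

### 4.2 Unrestricted summaries

The Borsuk–Ulam argument relies on the fact that covariances ignore signs. It says nothing about a summary that mixes signs and magnitudes in every component. The next proposition, which is our main result, shows that such mixing saves at most $d-2$ components.

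**Proposition 4:** *Let $\beta$ be a summary of dimension $m\le d^2-2d+2$, possibly defined on the irreducible kernels only. Then there is an irreducible kernel $K_0$ such that every neighborhood of $K_0$ contains two kernels with different distributions and the same value of $\beta$. If $\beta$ is continuously differentiable, its Jacobian at $K_0$ has rank less than $n$.*

*Proof.* See the Appendix. ∎

**Corollary 2:** *The smallest dimension of a summary that identifies $\mathcal K$, or that identifies the irreducible kernels, lies between $d^2-2d+3$ and $d^2-d+1$.*

The Fisher information is nonsingular at every irreducible kernel (Brunel et al., 2017). The failure in Proposition 4 therefore occurs at a regular point of the model. Its cause is the global shape of the family, as the first nontrivial case illustrates.

**Example 1.** Let $d=4$, so that $n=10$. Fix an irreducible upper $3\times3$ block, and move $(K_{14},K_{24},K_{34})$ along a small sphere from a point to its opposite. The distribution returns to its starting point, but three of the ten local coordinates have changed sign. The family of irreducible DPPs is thus a non-orientable manifold. A locally one-to-one continuous map to $\mathbb R^{10}$ would orient it, so at least $11=d^2-2d+3$ components are needed.

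**Remark 1.** Proposition 4 concerns identification at every irreducible kernel. Smaller summaries exist if less is required.

- The means, the covariances and $\det K$ identify almost every kernel. Indeed, under Assumption 1, sign patterns that are not D-similar make $\det K$ different polynomials in the magnitudes of the entries.
- The $n$ nonlinear functions $K_{ii}$, $K_{1i}^2$ and $K_{1i}K_{ij}K_{1j}$ identify the kernels satisfying Assumption 2.

Such identification cannot be uniform. The two kernels of Proposition 4 are limits of kernels without zero entries. Hence, even under Assumption 1, $P_K$ is never a uniformly continuous function of a summary on $\mathcal K$ of dimension at most $d^2-2d+2$.

## 5 Statistical inference

We now observe i.i.d. random sets $S_1,\dots,S_T$ with distribution $P_{K_0}$. A system of moments is *stable* on a class of kernels if there is a constant $C$ such that, within this class,
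$$\|P_K-P_{\tilde K}\|_1\le C\,\|\beta(K)-\beta(\tilde K)\|_2 .\tag{2}$$

### 5.1 Estimation without assumptions on the kernel

Corollary 1 rules out short lists of inclusion probabilities. We use instead values of the probability generating function. For $a\in(0,1)^d$, let
$$f_a(S)=\prod_{i\in S}(1-a_i),\qquad\text{so that}\quad \mathbb E_K[f_a(S)]=\det\big(I_d-\operatorname{diag}(a)K\big).$$

**Proposition 5:** *Let $m=d^2+d+1$. For Lebesgue almost every $(a^1,\dots,a^m)$, the moments of $f_{a^1},\dots,f_{a^m}$ are stable on $\mathcal K$.*

*Proof.* We use two facts about semialgebraic sets (van den Dries, 1998, Chapter 4). Closures and semialgebraic images do not increase dimension. If all fibers of a semialgebraic map have dimension at most $k$, the dimension of its domain exceeds that of its image by at most $k$.

Let $\mathcal V$ be the closure of the set of vectors $(P_K-P_{\tilde K})/\|P_K-P_{\tilde K}\|_1$ with $P_K\neq P_{\tilde K}$. It is compact and semialgebraic, of dimension at most $2n$. For $v\in\mathcal V$, the polynomial $\psi_v(a)=\sum_sv(s)f_a(s)$ is nonzero, so its zero set has dimension at most $d-1$. Therefore the set
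$$\{(v,a^1,\dots,a^m):v\in\mathcal V,\ \psi_v(a^1)=\dots=\psi_v(a^m)=0\}$$
has dimension at most $2n+m(d-1)=md-1$. Its projection on $(a^1,\dots,a^m)$ is a null set. Outside this null set, $\sum_h\psi_v(a^h)^2$ has a positive minimum on $\mathcal V$, which gives (2). ∎

Let $\hat\beta_T$ be the vector of sample moments, and let $\hat K_T$ minimize $\|\hat\beta_T-\beta(K)\|_2$ over the closure of $\mathcal K$, where (2) still holds. Then
$$\|\beta(\hat K_T)-\beta(K_0)\|_2\le2\|\hat\beta_T-\beta(K_0)\|_2.$$
Since each $f_a(S)$ has variance at most $1/4$, we get
$$\sup_{K_0\in\mathcal K}\mathbb E\,\|P_{\hat K_T}-P_{K_0}\|_1\le C\sqrt{m/T}.$$
The constant $C$ depends on $d$ and on the points $a^h$. We make no claim about its size, or about the cost of the minimization.

### 5.2 The number of moments required for stability

For stable moments, the lower bound improves to Stouffer's number, even under Assumption 1.

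**Proposition 6:** *A system of moments that is stable on the kernels satisfying Assumption 1 has at least $d^2-d+1$ components.*

*Proof.* By continuity, (2) holds on $\mathcal K$. On the space of signed measures $v$ of total mass zero, use the linear coordinates
$$c_s(v)=\sum_r v(r)\prod_{i\in s}\big(\mathbf 1\{i\in r\}-\tfrac12\big),\qquad s\ne\emptyset.$$
If $K=\frac12I_d+A$, expanding the product shows that $c_s(P_K)=\det A_s$. Take
$$A_{ii}=\epsilon^4\alpha_i,\qquad A_{1j}=\epsilon\sqrt{1+\epsilon^2\eta_j}\quad(j>1),\qquad A_{ij}=\epsilon^2y_{ij}\quad(1<i<j).$$
Up to $O(\epsilon^6)$, the minors indexed by $\mathcal F$ are
$$\det A_{\{i\}}=\epsilon^4\alpha_i,\quad \det A_{\{1,j\}}=-\epsilon^2-\epsilon^4\eta_j,\quad \det A_{\{i,j\}}=-\epsilon^4y_{ij}^2,\quad \det A_{\{1,i,j\}}=2\epsilon^4y_{ij}.$$
All other minors are $O(\epsilon^6)$. Indeed, each term of $\det A_s$ has at most two factors of order $\epsilon$, and none if $1\notin s$, while its remaining factors are $O(\epsilon^2)$.

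Define $\tilde K$ in the same way from $(\tilde\alpha,\tilde\eta,\tilde y)$. As $\epsilon\to0$, the vector $\epsilon^{-4}(P_K-P_{\tilde K})$ converges to an element of
$$V=\{v:c_s(v)=0\text{ for all }s\notin\mathcal F\},$$
with coordinates
$$\alpha_i-\tilde\alpha_i,\qquad \tilde\eta_j-\eta_j,\qquad \tilde y_{ij}^2-y_{ij}^2,\qquad 2(y_{ij}-\tilde y_{ij}).$$
The pair $(\tilde y^2-y^2,\,2(y-\tilde y))$ takes every value whose second coordinate is nonzero. These limits are therefore dense in $V$.

Passing to the limit in (2) gives $\|v\|_1\le C\|\sum_sv(s)f(s)\|_2$ for all $v\in V$. So the linear map $v\mapsto\sum_sv(s)f(s)$ is injective on $V$, which has dimension $d^2-d+1$. ∎

## 6 Comparison with the literature

### 6.1 Principal minor assignment

Urschel et al. (2017, Proposition 1) show that the largest *order* of the minors needed for a given kernel is the cycle sparsity of its graph. Their example of a cycle with one sign changed is the case $s=\{1,\dots,d\}$ of Proposition 2. Padding a shorter cycle with zeros also isolates one minor, but gives a singular and reducible matrix. The autoregressive block in our proof keeps the example inside the model, and inside Assumption 2 when $s\in\mathcal F$.

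Rising et al. (2015), and Brunel and Urschel (2024) for magnitude-symmetric matrices, recover a matrix from $O(d^2)$ adaptively chosen minors. Corollary 1 shows that adaptivity is essential for this. Aravind et al. (2026) give algorithms for general matrices, and Gouriéroux and Lu (2026) discuss order and rank conditions for nonsymmetric DPPs. We know of no earlier lower bound, beyond the order condition, on the number of arbitrary moments that identify a symmetric DPP.

### 6.2 Embedding arguments

Proposition 5 applies a familiar principle, going back to Whitney, that $2n+1$ generic measurements identify $n$ parameters. See Sontag (2002) and Dym and Gortler (2022), whose dimension count we follow. This principle is often far from sharp, since an exponential family is identified by $n$ moments. Proposition 4 shows that, for DPPs, it is sharp to first order.

Topological lower bounds on the number of measurements were used in quantum tomography by Heinosaari et al. (2013) and Kech et al. (2015), for projective spaces and other homogeneous spaces. We follow their general idea. Our obstruction is the classical one, a nonzero dual Stiefel–Whitney class, in an equivariant form similar to that of Fadell and Husseini (1988). The new ingredients are the compact family of kernels used in the Appendix and Lemma 1, which proves that the obstruction is nonzero for every $d$.

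## 7 Concluding remarks

Identifying the DPP model takes $d^2+O(d)$ moments, about twice the number of parameters, and continuous nonlinear functions do no better to first order. The count $d^2-d+1$ of the closed form estimator is exactly optimal among inclusion probabilities under Assumption 2, and among all summaries that retain the means and covariances.

Two questions are not settled here. The first is the term of order $d$ in the last three lines of the table. The second is the smallest number of arbitrary moments that identify the kernels satisfying Assumption 1 or 2, when no uniformity is required.

## Appendix: Proof of Proposition 4

### A.1 An algebraic lemma

We work over $\mathbb F_2$, with indeterminates $x_3,\dots,x_d$ and the convention $x_1=x_2=0$. Put
$$q_j=\prod_{1\le i<j}(x_i+x_j)\quad(3\le j\le d),\qquad w=\prod_{1\le i<j\le d}(1+x_i+x_j),\qquad k=\binom{d-2}2 .$$
Let $\bar w_k$ be the homogeneous part of degree $k$ of the power series $1/w$.

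**Lemma 1:** *The polynomial $\bar w_k$ does not belong to the ideal $(q_3,\dots,q_d)$.*

*Proof.* We construct a linear functional that vanishes on the ideal and equals 1 at $\bar w_k$.

*Step 1: The functional.* Write $x_j=\xi_j\xi_{j+1}\cdots\xi_d$, and work in the ring of power series in $\xi_3,\dots,\xi_d$ with these variables inverted. Laurent monomials in $\xi$ correspond bijectively to Laurent monomials in $x$. Every element $F$ of the ring therefore has a unique expansion $\sum_aF_ax^a$, whose constant term we denote by $\operatorname{CT}[F]$. For $3\le i<j$, the element $x_i+x_j=x_j(1+\xi_i\cdots\xi_{j-1})$ is invertible, and
$$(x_i+x_j)^{-1}=\sum_{h\ge0}x_i^hx_j^{-h-1}.\tag{3}$$

Let $\Delta(x)=\prod_{3\le i<j\le d}(x_i+x_j)$, which has degree $k$, and define
$$\phi(p)=\operatorname{CT}[\,p/\Delta(x)\,].$$
Since $q_3\cdots q_d=(x_3\cdots x_d)^2\Delta(x)$, we have for every polynomial $p$
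$$\phi(q_jp)=\operatorname{CT}\Big[p\,(x_3\cdots x_d)^2\prod_{l\ne j}q_l^{-1}\Big].$$
By (3), the only variable that has negative exponents in $q_l^{-1}$ is $x_l$. Every monomial in the bracket thus has a positive exponent of $x_j$, and $\phi(q_jp)=0$. So $\phi$ vanishes on the ideal.

*Step 2: A change of variables.* Set
$$y_j=x_j+x_j^2,\qquad W_1=\prod_{j\ge3}(1+x_j),\qquad W_2=\prod_{3\le i<j}(1+x_i+x_j).$$
Then $w=W_1^2W_2$. Also $\Delta(y)=\Delta(x)W_2$, because $y_i+y_j=(x_i+x_j)(1+x_i+x_j)$.

All monomials of $1/\Delta(x)$ have total degree $-k$. Hence
$$\phi(\bar w_k)=\operatorname{CT}\Big[\frac1{w\,\Delta(x)}\Big]=\operatorname{CT}\big[\Delta(y)F^2\big],\qquad\text{where } F=\frac1{W_1\Delta(y)}.\tag{4}$$

*Step 3: Removing the square.* For a polynomial $p=\sum_ap_ax^a$, let $\mathcal Cp=\sum_ap_{2a}x^a$. This is a Cartier operator. Over $\mathbb F_2$ we have $F^2=\sum_aF_ax^{2a}$, so
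$$\operatorname{CT}[pF^2]=\sum_ap_{2a}F_{-a}=\operatorname{CT}[(\mathcal Cp)F].\tag{5}$$

Now $\Delta(y)$ is the Vandermonde determinant $\det(y_j^h)$, with $0\le h\le d-3$ and $3\le j\le d$. Each term of its expansion is a product of polynomials in distinct variables, so $\mathcal C$ can be applied entry by entry. The polynomial $(x+x^2)^h$ is monic of degree $2h$, and so its image under $\mathcal C$ is monic of degree $h$. Row operations then give
$$\mathcal C\Delta(y)=\det(x_j^h)=\Delta(x).$$
Combining this with (4) and (5), we obtain
$$\phi(\bar w_k)=\operatorname{CT}\Big[\frac{\Delta(x)}{W_1\Delta(y)}\Big]=\operatorname{CT}\Big[\frac1{W_1W_2}\Big]=1.\qquad∎$$

### A.2 A theorem of Borsuk–Ulam type

Cohomology is taken with coefficients in $\mathbb F_2$. We use the following standard facts about real vector bundles over a compact manifold $B$ (Hatcher, 2017, Chapter 3).

*a)* If $L_1,\dots,L_r$ are line bundles, the projective bundle of their sum has cohomology ring $H^*(B)[z]/\prod_i(z+w_1(L_i))$. Here $w_1$ is the first Stiefel–Whitney class, and $z$ is this class for the tautological line bundle.

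*b)* For line bundles, $w_1(L\otimes\tilde L)=w_1(L)+w_1(\tilde L)$.

*c)* If the sum of $m$ copies of a line bundle $L$ has a nowhere vanishing section, then $w_1(L)^m=0$.

Let $U$ be the set of arrays $u=(u_{ij})_{1\le i<j,\ 3\le j\le d}$ in which each column $(u_{1j},\dots,u_{j-1,j})$ is a unit vector. It is a product of spheres. Let $\mathbb S$ be the unit sphere, for the Frobenius norm, of the $n$-dimensional space of symmetric matrices.

Let $G$ be the group of matrices $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_i=\pm1$ and $\sigma_1=\sigma_2=1$. It acts on $U$ by $(D\cdot u)_{ij}=\sigma_i\sigma_ju_{ij}$.

**Lemma 2:** *Let $\Psi:U\times\mathbb S\to\mathbb R^m$ be continuous, with*
$$\Psi(D\cdot u,DHD)=\Psi(u,H)\quad(D\in G),\qquad \Psi(u,-H)=-\Psi(u,H).$$
*If $m\le d^2-2d+2$, then $\Psi$ has a zero.*

*Proof.* The action of $G$ on $U$ is free: if $j$ is the first index with $\sigma_j=-1$, then column $j$ is sent to its opposite. Hence $B=U/G$ is a compact manifold. Let $L_i$ be the line bundle on $B$ associated with the character $\sigma_i$, and let $x_i=w_1(L_i)$. In particular, $x_1=x_2=0$.

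Define $B_j$ in the same way from the columns $3,\dots,j$, so that $B_2$ is a point and $B_d=B$. On column $j$, the signs $\sigma_i$ with $i<j$ act coordinate by coordinate, and $\sigma_j$ acts antipodally. Thus $B_j$ is the projective bundle of $L_1\oplus\dots\oplus L_{j-1}$ over $B_{j-1}$, with tautological bundle $L_j$. By *a)* and induction,
$$H^*(B)=\mathbb F_2[x_3,\dots,x_d]/(q_3,\dots,q_d).$$

Similarly, $D$ multiplies $H_{ij}$ by $\sigma_i\sigma_j$. Therefore
$$M=(U\times\mathbb S)/(G\times\{\pm1\})$$
is the projective bundle of $\bigoplus_{i\le j}L_i\otimes L_j$ over $B$. Its tautological bundle $L$ is associated with the sign change $H\mapsto-H$. With $z=w_1(L)$, facts *a)* and *b)* give
$$H^*(M)=H^*(B)[z]/Q(z),\qquad Q(z)=z^d\prod_{1\le i<j\le d}(z+x_i+x_j).$$
This is a free $H^*(B)$-module with basis $1,z,\dots,z^{n-1}$.

Since $Q$ is monic of degree $n$, the coefficient of $z^{n-1}$ in the remainder of $z^{n-1+k}$ modulo $Q$ equals the coefficient of $z^{-1}$ in the expansion of $z^{n-1+k}/Q(z)$ in powers of $1/z$. This coefficient is $\bar w_k$, which is nonzero in $H^*(B)$ by Lemma 1. As $n-1+k=d^2-2d+2$, we conclude that
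$$z^{d^2-2d+2}\ne0.$$

The symmetries of $\Psi$ say that it defines a section of the sum of $m$ copies of $L$. If it had no zero, *c)* would give $z^m=0$, a contradiction. ∎

### A.3 End of the proof

For $u\in U$, define the symmetric matrix $K(u)$ by
$$K_{ii}=\frac12,\qquad K_{12}=\frac1{4d},\qquad K_{ij}=\frac{u_{ij}}{4d}\quad(i<j,\ j\ge3).$$
Its eigenvalues lie in $(1/4,3/4)$, by Gershgorin's theorem. Every index $j\ge2$ is joined to a smaller index, so $K(u)$ is irreducible. Moreover, $K(D\cdot u)=DK(u)D$ for $D\in G$.

The set $K(U)$ is compact, and the irreducible kernels form an open set. Hence, for all small $\delta>0$, the map
$$\Psi_\delta(u,H)=\beta\big(K(u)+\delta H\big)-\beta\big(K(u)-\delta H\big)$$
is defined on $U\times\mathbb S$. It has the symmetries required in Lemma 2, and so it has a zero.

Take $\delta_l\to0$ and zeros $(u_l,H_l)$ of $\Psi_{\delta_l}$. Passing to a subsequence, we may assume that $(u_l,H_l)\to(u_0,H_0)$. The kernels $K_l^\pm=K(u_l)\pm\delta_lH_l$ have the same value of $\beta$, and both converge to the irreducible kernel $K_0=K(u_0)$.

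Suppose that they were D-similar for infinitely many $l$. Then one matrix $D$ would occur infinitely often, and in the limit $DK_0D=K_0$. Irreducibility forces $D=\pm I_d$, which contradicts $K_l^+\ne K_l^-$. By Proposition 1, the two distributions therefore differ for all large $l$.

Finally, suppose that $\beta$ is continuously differentiable. Dividing $\beta(K^+_l)-\beta(K^-_l)=0$ by $2\delta_l$ and passing to the limit shows that the derivative of $\beta$ at $K_0$ vanishes in the direction $H_0\neq0$. ∎
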